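# Rotated regression residuals. A short proof of the limit theorem and its exact range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khmaladze (2020) transforms regression residuals by a product of reflections and states that their partial sums converge to a standard projection of Brownian motion. We give one short proof for covariates of any dimension. The transformed residuals stay at bounded Euclidean distance from the errors, so tightness follows from the Cauchy–Schwarz inequality, and the rest is Lindeberg's theorem. The printed statement needs two corrections, and we prove it in every case in which it is true. With the usual choice of signs in the reflections, it holds under the original hypotheses alone.

## 1. Introduction. An illustration with one reflection

Let
$$Y_i=m_\theta(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $\theta$ is $d$-dimensional and $X_1,X_2,\dots$ is a sequence of covariates. Given the covariates, the errors are i.i.d., with a fixed distribution of mean $0$ and variance $1$. Probabilities are conditional on the covariates.

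The partial sums of the least squares residuals $\hat\epsilon$ have a limit which depends on the model and the design. Khmaladze (2020), cited below as [K], removes this dependence by passing to new residuals $\hat e$. The main result is Proposition 2 of [K]; Propositions 1 and 3 there are its versions for the straight line and for vector covariates. The aim of this note is to prove all three at once. Numbers refer to the arXiv text, the only version examined here.

The model $Y=X\theta+\epsilon$ already shows the idea. For distinct unit vectors $a,b$, let
$$U_{a,b}\,v=v-2\,\frac{\langle a-b,v\rangle}{\|a-b\|^2}\,(a-b) \tag{1}$$
be the reflection which interchanges them, and let $U_{a,a}=I$. With $z=X/\|X\|$ and $r=(1,\dots,1)^T/\sqrt n$, the new residuals are
$$\hat e=U_{z,r}(I-zz^T)\epsilon=(I-rr^T)\,U_{z,r}\,\epsilon .$$

The proof in [K] replaces this vector by $(I-rr^T)\epsilon$, see formula (17) there, and then works with stochastic integrals. This replacement is not valid. For $z\ne r$, the squared distance between the two vectors has expectation $2(1+\langle z,r\rangle)$, which in general does not tend to zero.

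That distance is, however, *bounded*, and this is all that tightness requires. An increment of the normalised partial sums is the inner product of $\hat e$ with a short vector, so a bounded change in $\hat e$ hardly affects it. For the finite-dimensional distributions no approximation is needed, because each partial sum is itself a weighted sum of the errors. Thus we use no stochastic integrals against the empirical process, and no limits for the individual reflections.

Two corrections to the statement in [K] are unavoidable, as Section 4 shows.

* When there are several reflections, they must be applied in the reverse order.
* For non-normal errors, convergence in distribution can fail when a reflection interchanges two nearly equal vectors. We give the necessary and sufficient condition for convergence, and a choice of signs under which it always holds.

The transformation and Lemma 1 below are Khmaladze's (2016, 2020). Roberts (2021) derives the covariance identities for such transformations by linear algebra. The reverse order, and the algebraic identity behind (6) below, appear in Algeri et al. (2025), whose companion paper is Zhang et al. (2025). The choice of signs is the standard one in the algorithm of Householder (1958); Elton and Gardner (2022) use it for normal regression residuals. Earlier invariance principles include Sen (1982) for recursive residuals and Bischoff (1998) for ordinary ones. What this note adds is the proof through (7), the exact condition, and the counterexample.

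Section 2 contains the whole proof. Section 3 reads off the propositions of [K] from it, and Section 4 explains the corrections.

## 2. General parametric regression

Let $\dot m_\theta$ be the gradient of $m_\theta$ at the true $\theta$. Let $\mu_1,\dots,\mu_d$ be an orthonormal basis for the span of the $d$ vectors $(\partial m_\theta(X_i)/\partial\theta_k)_{i=1}^n$, and put $P_\mu=I-\sum_k\mu_k\mu_k^T$. The regularity assumptions are those of [K]:
$$\hat\epsilon=P_\mu\epsilon+\rho_n,\quad E\|\rho_n\|^2\to0,\qquad R_n=\frac1n\sum_{i=1}^n\dot m_\theta(X_i)\dot m_\theta(X_i)^T\to R, \tag{2}$$
with $R_n$ and $R$ non-singular. Dependence of vectors on $n$ is suppressed.

Attach to observation $i$ a non-random time $\tau_i\in[0,1]^p$, which may depend on $n$. Assume that the empirical distribution function $G_n$ of these times converges to the uniform distribution function $G$. The convergence is then uniform, since $G$ is continuous.

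Let $r_1(\cdot),\dots,r_d(\cdot)$ be bounded, almost everywhere continuous functions, orthonormal in $L_2[0,1]^p$. Let $r_1,\dots,r_d$ be orthonormal $n$-vectors with $\max_i|\sqrt n\,r_{ki}-r_k(\tau_i)|\to0$. For instance, one can apply the Gram–Schmidt process to the vectors $(r_k(\tau_i)/\sqrt n)_{i=1}^n$, whose Gram matrix tends to the identity. Put
$$P_r=I-\sum_k r_kr_k^T,\qquad b_t=\frac1{\sqrt n}\big(\mathbb I_{(\tau_i\le t)}\big)_{i=1}^n,\qquad Q_k(t)=\int_{z\le t}r_k(z)\,dz .$$
Uniformly in $s$ and $t$,
$$\langle b_s,b_t\rangle\to G(s\wedge t),\qquad \|b_s-b_t\|^2\le|s-t|_1+o(1),\qquad \langle b_t,r_k\rangle\to Q_k(t). \tag{3}$$
The first two relations follow from $\langle b_s,b_t\rangle=G_n(s\wedge t)$. The third holds for each $t$ by weak convergence of $G_n$, and the second makes it uniform.

The operator of [K] is $K=K_d$, where
$$K_0=I,\qquad \tilde r_k=K_{k-1}r_k,\qquad K_k=U_{\mu_k,\tilde r_k}K_{k-1}.$$

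**Lemma 1.** *The operator $K$ is orthogonal, and $Kr_k=\mu_k$ for $k=1,\dots,d$.*

The proof is at the end of the section. The new residuals and their process are
$$\hat e=K^T\hat\epsilon,\qquad W_n(t)=\langle b_t,\hat e\rangle=\frac1{\sqrt n}\sum_{i=1}^n\hat e_i\,\mathbb I_{(\tau_i\le t)} .$$
The intended limit is the projection of standard Brownian motion $w$ on $[0,1]^p$ orthogonal to the functions $r_k(\cdot)$. This is the centred Gaussian process $\hat w(t)=w(t)-\sum_kQ_k(t)\int r_k\,dw$, with covariance
$$C(s,t)=G(s\wedge t)-\sum_kQ_k(s)Q_k(t).$$

Call a sequence of $n$-vectors $a$ *flat* if $\|a\|$ is bounded and $|a|_\infty=\max_i|a_i|\to0$. We use two classical facts, both about the untransformed errors.

The first is Lindeberg's theorem: if $a$ is flat and $\|a\|^2\to\sigma^2$, then $\langle a,\epsilon\rangle\Rightarrow N(0,\sigma^2)$.

The second, which [K] also uses, is asymptotic equicontinuity of $w_n(t)=\langle b_t,\epsilon\rangle$: for every $\eta>0$,
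$$\lim_{\delta\to0}\limsup_{n\to\infty}P\Big(\sup_{|s-t|_1<\delta}|w_n(s)-w_n(t)|>\eta\Big)=0. \tag{4}$$
For $\tau_i=i/n$ this is part of Donsker's theorem. For general times it is Theorem 2.11.1 of van der Vaart and Wellner (1996), applied to the summands $\epsilon_i\mathbb I_{(\tau_i\le t)}/\sqrt n$. Its Lindeberg condition holds because $E\epsilon_1^2<\infty$, and its condition on increments holds by (3). Its entropy condition holds because orthants form a Vapnik–Chervonenkis class and $n^{-1}\sum\epsilon_i^2=O_P(1)$.

**Proposition 1.** *Under the assumptions above:*

*(i) $E\hat e\hat e^T-P_r\to0$ in operator norm.*

*(ii) $EW_n(s)W_n(t)\to C(s,t)$ uniformly in $s,t$.*

*(iii) $W_n\Rightarrow\hat w$ in the uniform metric if the errors are normal, or if*
$$KP_rb_t\ \text{ is flat for every }t. \tag{L}$$

*(iv) Condition (L) holds if there is $c>0$ such that, for all $n$ and $k$,*
$$\text{either }\ \mu_k=\tilde r_k\ \text{ or }\ \|\mu_k-\tilde r_k\|\ge c. \tag{5}$$

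Condition (5) can always be arranged. When forming the $k$-th reflection, replace $\mu_k$ by $-\mu_k$ if $\langle\mu_k,\tilde r_k\rangle>0$. This changes neither $P_\mu$ nor $\tilde r_k$, and it gives (5) with $c=\sqrt2$. *With these signs, (i), (ii) and convergence in distribution hold under the hypotheses of [K] alone.* For arbitrary signs, Proposition 2 will show that the alternative in (iii) is also necessary.

To prove (i), put $A=P_rK^T$. Lemma 1 gives $K^TP_\mu=A$, so that
$$\hat e=A\epsilon+K^T\rho_n,\qquad AA^T=P_r. \tag{6}$$
Hence $A\epsilon$ has covariance matrix $P_r$, while $E\|K^T\rho_n\|^2\to0$. This proves (i).

Statement (ii) follows, since $\|b_t\|\le1$ and $\langle b_s,P_rb_t\rangle\to C(s,t)$ uniformly by (3).

To prove (iii), first consider a fixed finite linear combination of values of $W_n$. By (6) it equals $\langle a,\epsilon\rangle+o_P(1)$, where $a$ is the same combination of the vectors $A^Tb_t=KP_rb_t$. Since $\langle A^Tb_s,A^Tb_t\rangle\to C(s,t)$, the number $\|a\|^2$ tends to the variance of the corresponding combination of values of $\hat w$. For normal errors $\langle a,\epsilon\rangle$ is normal, and under (L) Lindeberg's theorem applies to it. So the finite-dimensional distributions converge to those of $\hat w$.

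For tightness, note that $P_r-I$ has rank $d$. Also $K^T-I$ has rank at most $d$, because $K$ is a product of at most $d$ reflections. Thus $A-I$ has rank at most $2d$ and norm at most $2$. It follows that $E\|A\epsilon-\epsilon\|^2\le8d$, and so $\|\hat e-\epsilon\|=O_P(1)$. By the Cauchy–Schwarz inequality,
$$|W_n(s)-W_n(t)|\le|w_n(s)-w_n(t)|+\|b_s-b_t\|\,\|\hat e-\epsilon\|. \tag{7}$$
In view of (3), the process $W_n$ therefore inherits property (4) from $w_n$. Together with convergence of the finite-dimensional distributions, this is weak convergence (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.7).

To prove (iv), note that $b_t$ and $r_k$ are flat, and hence so is $P_rb_t$. The vectors $\mu_k$ are flat too. Indeed, with the covariates in their order of arrival,
$$\frac1n\|\dot m_\theta(X_n)\|^2=\operatorname{tr}R_n-\frac{n-1}n\operatorname{tr}R_{n-1}\to0 .$$
Therefore $\max_{i\le n}\|\dot m_\theta(X_i)\|^2/n\to0$, and $\sum_k\mu_{ki}^2=\dot m_\theta(X_i)^TR_n^{-1}\dot m_\theta(X_i)/n\to0$ uniformly in $i$.

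Now suppose that $K_{k-1}$ preserves flatness. Then $\tilde r_k$ is flat, and by (1) and (5)
$$|U_{\mu_k,\tilde r_k}v|_\infty\le|v|_\infty+\frac2c\,\|v\|\,|\mu_k-\tilde r_k|_\infty .$$
So $K_k$ preserves flatness. By induction $K$ does, which gives (L). $\square$

**Proof of Lemma 1.** This is the induction from [K]. A product of reflections is orthogonal. Assume $K_{k-1}r_j=\mu_j$ for $j<k$. These $\mu_j$ are orthogonal both to $\mu_k$ and to $\tilde r_k=K_{k-1}r_k$. Hence the $k$-th reflection fixes them, and it sends $\tilde r_k$ to $\mu_k$. $\square$

## 3. One-dimensional and multi-dimensional covariates

It remains only to choose the times $\tau_i$.

For real covariates, number the observations in increasing order of $X_i$ and take $\tau_i=i/n$. Let the empirical distribution function $F_n$ of the covariates converge weakly to $F$. The process of [K] is
$$\hat w_{n,e}(x)=\frac1{\sqrt n}\sum_{i=1}^n\hat e_i\,\mathbb I_{(X_i\le x)}=W_n(F_n(x)).$$
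By (ii), its covariance tends to $C(F(x),F(y))$ whenever $F_n(x)\to F(x)$ and $F_n(y)\to F(y)$.

If $F$ is continuous, then $F_n\to F$ uniformly, and (7) gives
$$\sup_x|\hat w_{n,e}(x)-W_n(F(x))|\to0\quad\text{in probability}.$$
So, in time $t=F(x)$, the process $\hat w_{n,e}$ converges to $\hat w$ exactly when $W_n$ does. This gives Proposition 2 of [K], with the two corrections.

The straight line, Proposition 1 of [K], is the case $d=2$, $\mu_1=r_1$, $\rho_n=0$. Here (6) makes the covariance formulas exact for every $n$. Convergence of $R_n$ was used only in (iv).

For covariates in $\mathbb R^p$, [K] generates independent uniform points $\xi_1,\dots,\xi_n$ in $[0,1]^p$ and matches the covariates to them by an optimal transport map $T_0$. Condition on these points as well, and take $\tau_i=T_0(X_i)$. Then $G_n$ is the empirical distribution function of the $\xi_i$, and it tends to $G$ almost surely. The process $T_0^*\hat w_{n,e}$ of [K] is exactly $W_n$, so we obtain Proposition 3 of [K], with the same corrections.

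## 4. On the need for the two corrections

Nothing in this section is used in the proof above.

Consider first the order of the reflections. In [K] the residuals are $K\hat\epsilon$, and Lemma 1 there asserts that $K$ also maps each $\mu_k$ to $r_k$. The operator $K$ fixes every vector orthogonal to all $\mu_k$ and $r_k$. So whenever that assertion is true, $K^2=I$ and $K=K^T$, and the two definitions of $\hat e$ coincide. This is the case for $d=1$ and for the straight line.

In general the assertion fails. Take $d=2$, $\mu_1=r_2$, and $\mu_2$ orthogonal to $r_1$ and $r_2$. Then $K\mu_1=\mu_2$ and $K\mu_2=r_1$. Thus $KP_\mu\epsilon$ has covariance matrix $I-r_1r_1^T-\mu_2\mu_2^T$, which is not $P_r$.

Now consider condition (L).

**Proposition 2.** *(i) If the errors are not normal and $W_n\Rightarrow\hat w$, then (L) holds.*

*(ii) For straight-line regression, with the signs used in [K], there are bounded covariate sequences which satisfy all the hypotheses of [K] and violate (L). For these sequences, part (iii) of Propositions 1 and 2 of [K] fails for every non-normal error distribution.*

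To prove (i), suppose that $a=KP_rb_t$ is not flat for some $t$. Since $\|a\|\le1$, along a subsequence some coordinate $a_{i(n)}$ tends to a number $\alpha\ne0$. The sum $\langle a,\epsilon\rangle$ consists of $a_{i(n)}\epsilon_{i(n)}$ and an independent term of variance at most $1$. The latter converges in distribution along a further subsequence.

The normal law of $\hat w(t)$ is therefore a convolution of the law of $\alpha\epsilon_1$ with another law. By the theorem of Cramér (1936), both factors of a normal convolution are normal, possibly degenerate. So the errors are normal, a contradiction.

To prove (ii), let $X_1=2$, and let $X_2,X_3,\dots$ be independent and uniform on $[0,1]$. In this proof only, probabilities refer to the covariates. Almost surely $F_n$ tends to the uniform distribution function, and (2) holds with $\rho_n=0$.

Here $\mu_1=r_1$ is the constant unit vector. The vectors $\mu_2$ and $r_2$ are the centred and normalised versions of the order statistics $(X_{(i)})$ and of $(i/n)$. Thus $K=K^T=U_{\mu_2,r_2}$.

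Put $\Delta_i=X_{(i)}-i/n$ and $v=P_r\Delta$. We have $\Delta_n=1$, while for $i<n$
$$E\Delta_i^2=\frac{i(n-i)}{n^2(n+1)}\le\frac1{4n}.$$
Hence $\|v\|\le\|\Delta\|=O_P(1)$, and the last coordinate $v_n$ tends to $1$ in probability. Since $P_r$ annihilates the vector $(i/n)$,
$$\mu_2=\gamma r_2+\sqrt{1-\gamma^2}\,\frac v{\|v\|},\qquad\gamma=\langle\mu_2,r_2\rangle .$$
Here $\gamma\ge0$, because $\mu_2$ and $r_2$ are both centred and increasing. For $u=P_rb_{1/2}$, formula (1) gives
$$Ku=u+\langle u,\mu_2\rangle r_2-(1+\gamma)\frac{\langle u,\Delta\rangle}{\|v\|^2}\,v .$$
The first two terms have coordinates of order $n^{-1/2}$. If (L) held almost surely, the last coordinate of this identity would force $\langle u,\Delta\rangle\to0$ in probability.

However, the uniform quantile process, with values $\sqrt n\,\Delta_i$ at the points $i/n<1$, converges weakly to a Brownian bridge $B$ (Shorack and Wellner 1986, Chapter 3). The term $u_n\Delta_n$ is negligible. Consequently
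$$\langle u,\Delta\rangle\Rightarrow\int_0^1f(s)B(s)\,ds,\qquad f=\mathbb I_{[0,1/2]}-\sum_{k=1}^2Q_k(1/2)\,r_k(\cdot).$$
The limit has variance $\int\Phi^2-(\int\Phi)^2$, where $\Phi(s)=\int_0^sf$. This is positive, since $f$ is a step function minus a linear function and so $\Phi$ is not constant.

Therefore (L) fails for a set of covariate sequences of positive probability. Part (i) and Section 3 complete the proof. $\square$
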